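# Probability Metrics for Tropical Linear Spaces and Tree Spaces of Different Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two probability measures on spaces of different dimensions can be compared by projecting one of them or by lifting the other. Talbut, Tramontano, Cao, Drton and Monod proved that the two resulting Wasserstein distances agree for simple projections between tropical projective tori. Their lift ranges over the whole torus, so the lift of a distribution of phylogenetic trees need not be a distribution of trees. We require the lift to remain in the space that carries the data, and determine exactly which tropical matrices retain the equality in two settings. Between tropical linear spaces with simple underlying matroids, which include tori and spaces of ultrametrics, these matrices are described by modular flats. Between tree spaces with at least four leaves they are the leaf deletions, up to relabelling, changes of pendant lengths and a duality on four leaves. For these matrices the equality holds for all probability measures and all $p\in[1,\infty]$, and an optimal lift exists. For every other matrix between these spaces it fails by an unbounded factor. We also answer the two open problems of Talbut et al.: we parametrise the simple projections that send trees to trees, and show that they need not minimise the Wasserstein distance.

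**Keywords:** Modular flat; tropical linear space; tropical tree space; submetry; Wasserstein metrics.

## 1 Introduction

Phylogenetic datasets collected at different times or places seldom have the same taxa. Comparing them means comparing probability distributions on spaces of different dimensions. For individual trees, this question has been studied in the Billera–Holmes–Vogtmann geometry by Grindstaff & Owen (2019) and Valdez Cabrera & Willis (2025). For measures on Euclidean spaces, Cai & Lim (2022) showed that projecting the higher dimensional measure and lifting the lower dimensional one give the same Wasserstein distance.

Talbut et al. (2023) proved the tropical counterpart of this identity. Their spaces are tropical projective tori, and their maps are the *simple projections*, the tropical matrices with at most one real entry in each column. Trees occupy a small subset of the torus (Speyer & Sturmfels, 2004), and the theorem does not place the lifted measure on this subset. The authors also leave two problems open: which simple projections send trees to trees, and whether these suffice to compute their distance.

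In this work we constrain the lift to a subspace and give a necessary and sufficient condition for the identity (Theorem 17). For tropical linear spaces with simple underlying matroids, the condition is that the matrix be a *modular projection*. The theorem of Talbut et al. is the sufficiency statement for free matroids. For tree spaces with at least four leaves, the condition is that the matrix be a *pruning*, that is, a leaf deletion up to explicit isometries. In both settings, a matrix that violates the condition does not satisfy the identity even up to a constant factor. Theorem 14 and Proposition 20 answer the two open problems.

Several earlier ideas enter our arguments. The passage from lifts of points to lifts of measures is the gluing argument of Cai & Lim and Talbut et al.; related general results are due to Galaz-García et al. (2018) and Perrone (2021). Our task is to decide when points can be lifted. The role of modular flats parallels the fibration theorem of Terao (1986) for hyperplane arrangements, and Theorem 14 parallels the work of Westwick (1964) on linear maps preserving decomposable vectors. That points can be lifted along a leaf deletion can be deduced from the extension theorem for rough isometries of trees of Lang et al. (2013, Proposition 2.2). We give a direct proof with a tropically linear formula.

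Section 2 fixes the setting. Section 3 constructs the lifts and identifies the obstructions to them. Section 4 contains the main theorem and its consequences for phylogenetic trees. Section 5 treats finite samples, and Section 6 lists what remains open.

## 2 Background and Preliminaries

This section introduces the spaces and the distances that we study.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$. For vectors, $x\boxplus y$ is the coordinatewise maximum, the *shift* $x+t$ adds $t\in\mathbb R$ to every coordinate, and $Z(x)=\{e:x_e=-\infty\}$. The *support* of $x$ is the complement of $Z(x)$. Matroid terminology follows Oxley (2011). We write $r$ for rank, $\operatorname{cl}$ for closure and $F\vee G=\operatorname{cl}(F\cup G)$. A flat $S$ is *modular* if $r(F)+r(S)=r(F\vee S)+r(F\cap S)$ for every flat $F$.

### 2.1 Tropical Matrices, Linear Spaces and Trees

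The tropical projective torus $\mathbb R^n/\mathbb R\mathbf 1$ carries the metric
$$d(x,y)=\max_e(x_e-y_e)-\min_e(x_e-y_e).$$
We use the same letter for a point and for a vector representing it.

A *tropical matrix* $A\in\overline{\mathbb R}^{m\times n}$ acts by $(Ax)_i=\max_e(A_{ie}+x_e)$. The support $J_i$ of row $i$ is always assumed non-empty, and we put $J_I=\bigcup_{i\in I}J_i$. The action is monotone and commutes with $\boxplus$ and with shifts. Hence $d(Ax,Ax')\le d(x,x')$. We call $A$ a *simple projection* if the $J_i$ are disjoint, and we allow $m=n$.

**Definition 1 (Tropical linear space).** Given a loopless valuated matroid on $[n]$, let $\overline X\subseteq\overline{\mathbb R}^n$ be the tropical span of its valuated cocircuits. The real vectors of $\overline X$ form a *tropical linear space* $X\subseteq\mathbb R^n/\mathbb R\mathbf 1$. We denote the underlying matroid by $\mathsf M_X$.

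We use the following standard properties (Murota & Tamura, 2001; see also Maclagan & Rincón, 2018).

* **(L1)** $\overline X$ is topologically closed and is closed under $\boxplus$ and shifts. The sets $Z(u)$ with $u\in\overline X$ are exactly the flats of $\mathsf M_X$.
* **(L2)** The minimal non-empty supports in $\overline X$ are the cocircuits of $\mathsf M_X$. Each determines its vector up to a shift, and these vectors tropically span $\overline X$.
* **(L3)** (Elimination.) If $u,v\in\overline X$ and $u_e=v_e\in\mathbb R$, there is $w\in\overline X$ with $w_e=-\infty$ and $w\le u\boxplus v$, with equality in every coordinate where $u$ and $v$ differ.

Two further properties follow by checking them on the finitely many generators in (L2).

* **(L4)** If $D$ is a union of connected components of $\mathsf M_X$, then replacing all coordinates outside $D$ by $-\infty$ preserves $\overline X$. We call this *truncation to $D$*.
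* **(L5)** There is a constant $c$ such that $z_e\le c+\max_{t\in T}z_t$ whenever $z\in\overline X$ and $e\in\operatorname{cl}T$.

Every $u\in\overline X$ is the limit of the real vectors $u\boxplus(x-k)$, where $x\in X$ and $k\to\infty$. So $A(X)\subseteq Y$ implies $A(\overline X)\subseteq\overline Y$.

We assume throughout that underlying matroids are simple. This is a mild restriction, since parallel elements index coordinates whose difference is constant on $X$. The torus is the tropical linear space of the free matroid. The space $\mathcal U_N$ of ultrametrics on $N$ leaves is a tropical linear space whose matroid is the cycle matroid of $K_N$ (Ardila & Klivans, 2006).

**Definition 2 (Tree space).** The space $\mathcal T_N\subseteq\mathbb R^{\binom N2}/\mathbb R\mathbf 1$ consists of the points satisfying the *four-point condition*
$$x_{ij}+x_{kl}\le\max(x_{ik}+x_{jl},\;x_{il}+x_{jk})\quad\text{for all distinct }i,j,k,l\in[N].$$

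A *quartet* is a set of four leaves. It has three *matchings*, or partitions into two pairs. The condition says that the largest of the three corresponding sums occurs at least twice. Let $\mathbf 1_{ij}$ be the unit vector of the pair $ij$. The following facts are immediate.

* **(T1)** For $w\in\mathbb R^N$, adding $w_i+w_j$ to each $x_{ij}$ is an isometry of $\mathcal T_N$.
* **(T2)** A vector that is negative on some pairwise disjoint pairs and zero elsewhere lies in $\mathcal T_N$.
* **(T3)** Passing from $x$ to $x'$ changes the difference of two matching sums by at most $2d(x,x')$.

### 2.2 Projection and Embedding Distances

Let $P(X)$ denote the Borel probability measures on $X$. For $p\in[1,\infty]$, the Wasserstein distance $W_p$ is the infimum over couplings of the $L^p$ norm of $d$. It may be infinite. The infimum is attained, because the set of couplings is weakly compact and the $L^p$ norm is lower semicontinuous (Villani, 2009, Chapter 4). This includes $p=\infty$, as that norm is the supremum of the others.

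**Definition 3.** Let $X,Y$ be closed subsets of tropical projective tori, and let $A$ be a tropical matrix with $A(X)\subseteq Y$. For $\mu\in P(Y)$ and $\nu\in P(X)$, the *projection* and *embedding distances* are
$$W^-_{A,p}(\mu,\nu)=W_p(\mu,A_*\nu),\qquad W^+_{A,p}(\mu,\nu)=\inf\{W_p(\alpha,\nu):\alpha\in P(X),\ A_*\alpha=\mu\},$$
where $\inf\emptyset=\infty$. For a family $\mathcal F$ of such matrices, put $W^\pm_{\mathcal F,p}=\inf_{A\in\mathcal F}W^\pm_{A,p}$.

**Theorem 4 (Talbut et al., 2023, Section 4.1).** *Let $X=\mathbb R^n/\mathbb R\mathbf 1$ and $Y=\mathbb R^m/\mathbb R\mathbf 1$ with $n>m$, and let $\mathcal F$ be a non-empty family of simple projections. If $1\le p<\infty$ and $\mu,\nu$ have finite $p$th moments, then $W^-_{\mathcal F,p}(\mu,\nu)=W^+_{\mathcal F,p}(\mu,\nu)<\infty$.*

This statement does not pass to subspaces.

**Example 5.** Let $X=\mathcal U_3$, the set of triples whose maximum occurs at least twice. Let $A$ forget the last coordinate, so that $A$ is a simple projection of $X$ onto $\mathbb R^2/\mathbb R\mathbf 1$. Take $x=(0,0,-1)$ and $y=(\varepsilon,0)$ with $\varepsilon>0$. The only preimage of $y$ in $X$ is $(\varepsilon,0,\varepsilon)$. Thus $W^-_{A,p}(\delta_y,\delta_x)=\varepsilon$, while $W^+_{A,p}(\delta_y,\delta_x)=1+\varepsilon$.

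## 3 Building Tropical Lifts

The failure in Example 5 is already visible on points. We therefore begin by deciding when points can be lifted with control on distances.

**Definition 6.** A tropical matrix $A$ with $A(X)\subseteq Y$ is *co-Lipschitz* if there is $\theta\ge1$ such that, for all $x\in X$ and $y\in Y$, some $x'\in X$ satisfies
$$Ax'=y,\qquad d(x,x')\le\theta\,d(Ax,y).$$
It is a *submetry* if we can take $\theta=1$. In that case $d(x,x')=d(Ax,y)$.

Both properties are preserved under composition.

### 3.1 Modular Projections

In this subsection $X\subseteq\mathbb R^n/\mathbb R\mathbf 1$ and $Y\subseteq\mathbb R^m/\mathbb R\mathbf 1$ are tropical linear spaces with simple underlying matroids, and $A(X)\subseteq Y$.

**Definition 7 (Modular projection).** The matrix $A$ is a *modular projection* if the following hold.

* **(M1)** If $i$ and $j$ lie in different components of $\mathsf M_Y$, then no component of $\mathsf M_X$ meets both $J_i$ and $J_j$.
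* **(M2)** If $K$ is a component of $\mathsf M_Y$ with $|K|\ge2$, then $J_i$ is a singleton $\{\iota(i)\}$ for each $i\in K$. Moreover, $\iota$ is an isomorphism from $\mathsf M_Y|K$ onto the restriction of $\mathsf M_X$ to a modular flat.

For free matroids all components are singletons, so the modular projections are exactly the simple projections. In general, the lifts come from the following lemma.

**Lemma 8.** *Let $S$ be a modular flat of $\mathsf M_X$, and let $x\in\overline X$ be real. Suppose that $u\in\overline X$ is real on $S$ and that $u\le x$ on $S$. Then there is $z\in\overline X$ with $z=u$ on $S$ and $z\le x$ everywhere.*

*Proof.* We first find a complement to $S$. Among the vectors $x^0\in\overline X$ with $x^0\le x$ and $x^0=x$ on $S$, choose one for which $F=Z(x^0)$ is maximal. Then $F\cap S=\emptyset$.

Suppose $F\vee S\ne[n]$, and take $v\in\overline X$ with $Z(v)=F\vee S$. Shift $v$ so that $v\le x^0$, with equality at some $e$ in its support. Eliminating $e$ gives $w\le x^0$ with $w=x$ on $S$ and $w_e=-\infty$. This contradicts maximality. Hence $F\vee S=[n]$, and modularity gives
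$$r(F)+r(S)=r([n]).\tag{1}$$

Next we construct $z$. Let $B$ be a basis of $F$. By (1), no $b\in B$ lies in $S\vee(B\setminus b)$. So there is $v^b\in\overline X$ that is real at $b$ and equals $-\infty$ on $S\cup(B\setminus b)$. Starting from $u$, treat the elements $b\in B$ in turn. If the current vector is real at $b$, eliminate $b$ against a shift of $v^b$. This keeps the coordinates in $S$, and it keeps the value $-\infty$ at the elements of $B$ already treated. The final vector $z$ equals $u$ on $S$. The flat $Z(z)$ contains $B$, and so contains $F$.

It remains to show that $z_e\le x_e$ for $e\notin F$. Modularity and (1) give $r((F\vee e)\cap S)=1$. Choose $q\in(F\vee e)\cap S$. Since $q\notin F$, the exchange property gives $e\in F\vee q$.

Put $t=x_q-z_q\ge0$, and eliminate $q$ between $z+t$ and $x^0$. The result equals $-\infty$ on $F\cup\{q\}$, and hence at $e$. Since $x^0_e$ is real, (L3) forces $z_e+t=x^0_e$. Therefore $z_e\le x_e$. ∎

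**Proposition 9.** *Every modular projection is a submetry from $X$ to $Y$.*

*Proof.* Take $x\in X$ and $y\in Y$. Let $a$ and $b$ be the smallest and largest coordinates of $y-Ax$. We claim that for each component $K$ of $\mathsf M_Y$ there is $z^K\in\overline X$ with
$$z^K\le x+b,\qquad Az^K=y\ \text{ on }K.\tag{2}$$
If $K=\{i\}$, take the shift $z^K=x+y_i-(Ax)_i$.

Suppose $|K|\ge2$. Let $v\in\overline Y$ have as its support a cocircuit contained in $K$, and put $G=Z(v)\cap K$. Choose $u\in\overline X$ with $Z(u)=\operatorname{cl}\iota(G)$. By (M2), the truncation of $Au$ to $K$ has the same support as $v$. By (L2) and (L4), it is a shift of $v$.

The truncation of $y$ to $K$ is a tropical sum of such vectors $v$. Hence some $u\in\overline X$ satisfies $Au=y$ on $K$. On $\iota(K)$ this vector is real and at most $x+b$. Lemma 8, applied to $x+b$, now gives (2).

Let $D_K$ be the union of the components of $\mathsf M_X$ that meet $J_K$. These sets are disjoint by (M1). Truncate each $z^K$ to $D_K$, and let $z$ be the tropical sum of the truncations. Then $Az=y$ and $z\le x+b$. The real vector $x'=z\boxplus(x+a)$ lies in $\overline X$ and satisfies
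$$Ax'=y\boxplus(Ax+a)=y,\qquad x+a\le x'\le x+b.$$
Thus $d(x,x')\le b-a=d(Ax,y)$. ∎

For the converse we turn the metric condition into an identity between flats. For a flat $F$ of $\mathsf M_X$, put
$$f(F)=\{i\in[m]:J_i\subseteq F\}.$$
This is a flat of $\mathsf M_Y$, because $f(Z(u))=Z(Au)$.

**Lemma 10.** *If $A$ is co-Lipschitz, then for every flat $F$ of $\mathsf M_X$ and every $I\subseteq[m]$,*
$$f(F\vee J_I)=f(F)\vee I.\tag{3}$$

*Proof.* Put $G=f(F)\vee I$. The left side of (3) is a flat containing $f(F)$ and $I$, so it contains $G$.

Choose $u\in\overline X$ and $v\in\overline Y$ with $Z(u)=F$ and $Z(v)=G$. As $G\supseteq Z(Au)$, we may shift $v$ so that $v\le Au$. Fix a real vector $x\in\overline X$, and for $k\ge1$ define
$$x^k=u\boxplus(x-k),\qquad y^k=v\boxplus\Big(Ax^k-\frac k{2\theta}\Big).$$
Then $Ax^k-k/(2\theta)\le y^k\le Ax^k$. So there is $z^k\in X$ with $d(z^k,x^k)\le k/2$, whose representative we choose so that $Az^k=y^k$ as vectors.

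Some coordinate of $z^k-x^k$ is non-positive, since otherwise $Az^k>Ax^k\ge y^k$. Hence $z^k\le x^k+k/2$, and so $z^k\to-\infty$ on $F$.

The vectors $x^k$ are bounded above, so $y^k_i\to-\infty$ for $i\in I$. Hence $z^k\to-\infty$ on $J_I$ as well. By (L5), the same holds on $F\vee J_I$. For $j\in f(F\vee J_I)$ we obtain $v_j\le(Az^k)_j\to-\infty$, so $j\in G$. ∎

**Proposition 11.** *If $A$ is co-Lipschitz from $X$ to $Y$, then it is a modular projection.*

*Proof.* We begin with (M1). Suppose that $i\ne j$ and that one component of $\mathsf M_X$ meets both $J_i$ and $J_j$. Any two elements of a component, equal or not, lie in a common cocircuit. The complement of this cocircuit is a hyperplane $H$ with $i,j\notin f(H)$. Then $H\vee J_i=[n]$, and (3) gives $j\in f(H)\vee i$. Since $j$ is not in the flat $f(H)$, some circuit of $\mathsf M_Y$ contains both $i$ and $j$. This proves (M1).

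We next show that the rows in (M2) have a single real entry. Taking $F=\emptyset$ in (3) gives $f(\operatorname{cl}J_I)=\operatorname{cl}I$. In particular $f(\operatorname{cl}J_i)=\{i\}$, so $f(P)=\emptyset$ for every flat $P\subsetneq\operatorname{cl}J_i$. For such a flat $P$, (3) becomes
$$f(P\vee J_I)=\operatorname{cl}I\quad\text{for all }I\subseteq[m].\tag{4}$$

Every element of a component with at least two elements lies in a circuit, which has at least three elements. Label the given element $2$, and write the circuit as a disjoint union $\{1,2,3\}\cup Q$. Suppose that $|J_2|\ge2$. Choose a flat $P\subseteq\operatorname{cl}J_1$ of rank $r(J_1)-1$, and put
$$H=P\vee J_3\vee J_Q,\qquad T=J_1\vee J_3\vee J_Q.$$
Then $f(T)=Q\vee\{1,3\}$ contains $2$, while $f(H)=Q\vee\{3\}$ does not. So some $e\in J_2$ lies in $T\setminus H$. Since $r(T)\le r(H)+1$, we have $T=H\vee e$.

Put $F=P\vee e\vee J_Q$. As $\mathsf M_X$ is simple, $\{e\}$ is a flat properly contained in $\operatorname{cl}J_2$. Applying (4) to both $P$ and $\{e\}$ gives
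$$f(F)\subseteq f(P\vee J_2\vee J_Q)\cap f(e\vee J_1\vee J_Q)=(Q\vee\{2\})\cap(Q\vee\{1\})=\operatorname{cl}Q.$$
The last equality holds because $Q\cup\{1,2\}$ is independent. By (3), $f(T)=f(F\vee J_3)\subseteq Q\vee\{3\}$. This contradicts $2\in f(T)$, so $|J_2|=1$.

Finally, let $K$ be a component with $|K|\ge2$. Write $J_i=\{\iota(i)\}$ for $i\in K$, and put $S=\iota(K)$. Since $K$ is a component, (3) shows that for $i\in K$, $I\subseteq K$ and any flat $F$,
$$\iota(i)\in F\vee\iota(I)\iff i\in\iota^{-1}(F)\vee I.$$
The case $F=\emptyset$ shows that $\iota$ is injective and is an isomorphism onto $\mathsf M_X|S$. The equivalence can therefore be written as
$$s\in F\vee U\iff s\in(F\cap S)\vee U\qquad(s\in S,\ U\subseteq S).$$
Add the elements of $S$ one at a time to $F$ and to $F\cap S$. The two ranks increase at the same steps, so
$$r(F\cup S)-r(F)=r(S)-r(F\cap S).$$
For $F=\{e\}$ with $e\notin S$, this says that $e\notin\operatorname{cl}S$. Thus $S$ is a flat, and the same identity says that it is modular. ∎

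### 3.2 Simple Projections That Preserve Trees

Tree space is not tropically convex, so it needs a separate argument. We first determine the simple projections with $A(\mathcal T_N)\subseteq\mathcal T_M$. For $M\le3$ there is no four-point condition and every simple projection qualifies. From now on $N\ge M\ge4$.

**Definition 12 (Block map, Pruning).** Let $B_1,\dots,B_M$ be disjoint non-empty subsets of $[N]$, and let $w\in\mathbb R^N$. The associated *block map* is the simple projection
$$(Ax)_{ab}=\max_{i\in B_a,\ j\in B_b}(x_{ij}+w_i+w_j).$$
The *duality* of $\mathcal T_4$ exchanges each coordinate with that of the complementary pair. It is an isometry and fixes all three matching sums. A *pruning* is a block map whose blocks are singletons, possibly followed by the duality if $M=4$.

A block map deletes the leaves outside the blocks, changes the pendant lengths, and merges each block into one leaf. It is an instance of the induction of valuated matroids through a bipartite graph (Murota, 2000).

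For a simple projection $A$, call a pair $e\subseteq[N]$ *coloured* if column $e$ has a real entry. Let $c_e$ be this entry, and let the *colour* $\kappa(e)\subseteq[M]$ be the pair indexing its row. Every pair in $[M]$ occurs as a colour.

**Lemma 13.** *Let $A$ be a simple projection with $A(\mathcal T_N)\subseteq\mathcal T_M$, and suppose that $\kappa(e)$ and $\kappa(e')$ are disjoint. Then $e$ and $e'$ are disjoint, and $\kappa$ maps the three matchings of $e\cup e'$ onto the three matchings of $\kappa(e)\cup\kappa(e')$. The sum of $c$ is the same on all three matchings.*

*Proof.* For disjoint $P,Q\subseteq[N]$, let $x^{P,Q}$ be $0$ on the pairs joining $P$ to $Q$ and $-\infty$ elsewhere. This vector is a limit of trees. Indeed, start from the tree with value $0$ across the split $P\mid[N]\setminus P$ and $-t$ elsewhere, apply (T1) with weight $-t$ outside $P\cup Q$, and let $t\to\infty$. So $Ax^{P,Q}$ satisfies the four-point condition.

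If $e$ and $e'$ shared a leaf, some $x^{P,Q}$ would have support $\{e,e'\}$. Its image would be supported on two disjoint pairs, which violates the condition. Hence $e=ij$ and $e'=kl$ with four distinct leaves.

Take $P=\{i,k\}$ and $Q=\{j,l\}$, so that the support is $\{ij,kl,il,jk\}$. In the image, the matching $\{\kappa(ij),\kappa(kl)\}$ has a real sum. A second matching of the same quartet must then have a real sum, and it can only be $\{\kappa(il),\kappa(jk)\}$. The third sum is $-\infty$, so $c_{ij}+c_{kl}=c_{il}+c_{jk}$.

Exchanging $k$ and $l$ gives the same conclusions for $\{ik,jl\}$. Repeating the argument with $il,jk$ in place of $e,e'$ shows that the three image matchings are distinct. ∎

**Theorem 14.** *Let $N\ge M\ge4$. A simple projection maps $\mathcal T_N$ into $\mathcal T_M$ if and only if it is a block map or, when $M=4$, a block map followed by the duality.*

*Proof.* Let $A$ be a block map, let $x\in\mathcal T_N$, and put $y=Ax$. For distinct $a,b,c,d$ there are leaves $i,j,k,l$ in the corresponding blocks with
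$$y_{ab}+y_{cd}=x_{ij}+x_{kl}+w_i+w_j+w_k+w_l.$$
By the four-point condition for $x$, this is at most $\max(y_{ac}+y_{bd},y_{ad}+y_{bc})$. This proves sufficiency.

For necessity, call a leaf $i$ *active* if it lies in a coloured pair, and let $C_i$ be the set of colours of the pairs containing $i$. By Lemma 13, any two members of $C_i$ intersect. So either $C_i$ is a triangle or its members have a common element.

Let $ab\in C_i$. Every pair $cd$ disjoint from $ab$ is a colour, so Lemma 13 shows that
$$C_i\text{ contains a pair from each matching of }\{a,b,c,d\}.\tag{5}$$
If the members of $C_i$ have a common element $\sigma(i)$, then varying $cd$ in (5) shows that $C_i$ consists of all pairs containing $\sigma(i)$. We then call $i$ a *star leaf*. If $C_i$ is a triangle, then (5) puts its third vertex in every pair $cd$ disjoint from $ab$. This is impossible for $M\ge5$.

Suppose $M=4$. If $i$ and $j$ belong to a quartet as in Lemma 13, then $C_j$ consists of $\kappa(ij)$ and the complements of the other two members of $C_i$. So $i$ is a star leaf exactly when $j$ is. Fix pairs $e_0,e_1$ with colours $12,34$, which form such a quartet. By (5), every active leaf lies in a pair coloured $12$ or $34$, and this pair forms such a quartet with $e_1$ or $e_0$. Hence either all active leaves are star leaves or none is. The duality exchanges these two cases.

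We may therefore assume, for every $M$, that all active leaves are star leaves. Any coloured pair $ij$ belongs to a quartet $\{i,j,k,l\}$ as in Lemma 13. The disjoint pairs $\kappa(ik)$ and $\kappa(jl)$ contain $\sigma(i)$ and $\sigma(j)$ respectively. Hence $\sigma(i)\ne\sigma(j)$ and $\kappa(ij)=\{\sigma(i),\sigma(j)\}$.

Put $B_a=\sigma^{-1}(a)$, which is non-empty because every colour occurs. Let $i\in B_a$ and $k\in B_c$ with $a\ne c$. Choose $b,d$ so that $a,b,c,d$ are distinct. There are pairs $ij$ and $kl$ with colours $ab$ and $cd$, so $ik$ is coloured by Lemma 13. Thus $A$ has the support of a block map.

It remains to find the weights. For $i,j,k$ in distinct blocks, put
$$w_i=\tfrac12(c_{ij}+c_{ik}-c_{jk}).$$
By Lemma 13, this value is unchanged when $k$ is replaced by a leaf in a fourth block. Two such moves replace $k$ by any leaf of its own block. The same applies to $j$, so $w_i$ depends only on $i$. Using the same $k$ to compute $w_i$ and $w_j$ gives $c_{ij}=w_i+w_j$. ∎

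### 3.3 Prunings

We now show that deleted leaves can be restored at no cost, whereas merged leaves cannot.

**Proposition 15.** *Let $N\ge M\ge4$, and let $\pi:\mathcal T_N\to\mathcal T_M$ be the restriction to the leaves in $[M]$. For every $x\in\mathcal T_N$ there is a tropical matrix $\Gamma$ with*
$$\Gamma(\mathcal T_M)\subseteq\mathcal T_N,\qquad\pi\Gamma=\mathrm{id},\qquad\Gamma\pi x=x.$$
*Consequently, every pruning is a submetry.*

*Proof.* By adding the leaves one at a time and composing, we may assume $N=M+1$. All indices below lie in $[M]$, and we set diagonal entries equal to $-\infty$. The four-point inequality then also holds for repeated indices. Define
$$\lambda_i=\min_{k\ne i}(x_{Nk}-x_{ik}),\qquad(\Gamma y)_{kl}=y_{kl},\qquad(\Gamma y)_{Nk}=\max_i(\lambda_i+y_{ik}).\tag{6}$$
Clearly $\pi\Gamma=\mathrm{id}$.

Let $y\in\mathcal T_M$, let $j,k,l$ be distinct, and let $i$ attain the maximum defining $(\Gamma y)_{Nj}$. Then
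$$(\Gamma y)_{Nj}+y_{kl}\le\lambda_i+\max(y_{ik}+y_{jl},\,y_{il}+y_{jk})\le\max\big((\Gamma y)_{Nk}+y_{jl},\,(\Gamma y)_{Nl}+y_{jk}\big).$$
Hence $\Gamma y\in\mathcal T_N$.

The definition of $\lambda$ gives $(\Gamma\pi x)_{Nk}\le x_{Nk}$. For the reverse inequality, choose $i\ne k$ maximising $x_{ik}-x_{Ni}$. For $l\ne i,k$, this choice gives $x_{Ni}+x_{kl}\le x_{Nl}+x_{ik}$. The four-point condition then gives $x_{Nk}+x_{il}\le x_{Nl}+x_{ik}$. So the minimum defining $\lambda_i$ is attained at $k$, and $\lambda_i+x_{ik}=x_{Nk}$. Thus $\Gamma\pi x=x$.

For any $y\in\mathcal T_M$, the tree $\Gamma y$ is a preimage of $y$, and
$$d(x,\Gamma y)=d(\Gamma\pi x,\Gamma y)\le d(\pi x,y).$$
So $\pi$ is a submetry. Every pruning is obtained from $\pi$ by composing with isometries of $\mathcal T_N$ and $\mathcal T_M$. ∎

**Proposition 16.** *Let $N\ge M\ge4$. A tropical matrix that is co-Lipschitz from $\mathcal T_N$ to $\mathcal T_M$ is a pruning.*

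*Proof.* Suppose that a column $e$ has real entries in two rows $g\ne g'$. Consider the tree $x_{st}=R\,|\{s,t\}\cap e|$ with $R$ large. On a neighbourhood of $x$ both rows attain their maximum in column $e$, so $(Ax')_g-(Ax')_{g'}$ is constant there. Apply (T1) to $Ax$ with an arbitrarily small weight on one leaf of $g\setminus g'$. This changes the difference of these two coordinates, contrary to the co-Lipschitz property. Hence $A$ is a simple projection.

By Theorem 14 we may assume that $A$ is a block map. Suppose that some block, say $B_1$, contains distinct leaves $i$ and $j$. Restriction to four leaves is a submetry, so we may assume $M=4$. By (T1) we may also assume $w=0$.

Choose $k\in B_2$, $l\in B_3$ and $h\in B_4$. Let $x$ be obtained from the tree $-\mathbf 1_{ik}-\mathbf 1_{jl}$ by applying (T1) with weight $-1$ on every leaf outside $\{i,j,k,l,h\}$. Then $Ax=0$.

Let $x'\in\mathcal T_N$ satisfy $d(x,x')<1/2$, and put $y=Ax'$. In rows $12$ and $34$, every column other than $jk$ and $lh$ has $x$-value at most $-1$. So $y_{12}=x'_{jk}$ and $y_{34}=x'_{lh}$. By (T3), we have $x'_{jk}+x'_{lh}>x'_{jl}+x'_{kh}$. The four-point condition now gives
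$$y_{12}+y_{34}=x'_{jk}+x'_{lh}\le x'_{jh}+x'_{kl}\le y_{14}+y_{23}.$$
For $\varepsilon>0$, the tree $-\varepsilon\mathbf 1_{14}$ violates this inequality. It is at distance $\varepsilon$ from $Ax$, yet all its preimages in $\mathcal T_N$ are at distance at least $1/2$ from $x$. Letting $\varepsilon\to0$ gives a contradiction. ∎

## 4 Wasserstein Distances Within Tropical Linear Spaces and Tree Spaces

We now pass from points to measures, and then return to the questions about phylogenetic trees.

### 4.1 When Projection and Embedding Agree

**Theorem 17.** *Assume one of the following settings.*

* *(I) $X$ and $Y$ are tropical linear spaces with simple underlying matroids.*
* *(II) $X=\mathcal T_N$ and $Y=\mathcal T_M$ with $N\ge M\ge4$.*

*For a tropical matrix $A$ with $A(X)\subseteq Y$, the following are equivalent.*

1. *$A$ is a modular projection in setting (I), or a pruning in setting (II).*
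2. *For all $p\in[1,\infty]$, $\mu\in P(Y)$ and $\nu\in P(X)$,*
$$W^-_{A,p}(\mu,\nu)=W^+_{A,p}(\mu,\nu),$$
*and the infimum defining $W^+_{A,p}$ is attained by a measure on $X$.*
3. *There are $p\in[1,\infty]$ and $\theta<\infty$ such that $W^+_{A,p}(\delta_y,\delta_x)\le\theta\,W^-_{A,p}(\delta_y,\delta_x)$ for all $x\in X$ and $y\in Y$.*

*Proof.* Clearly 2 implies 3.

Assume 3. We have $W^-_{A,p}(\delta_y,\delta_x)=d(Ax,y)$, while $W^+_{A,p}(\delta_y,\delta_x)$ is the distance from $x$ to the closed set $X\cap A^{-1}(y)$. This set is therefore non-empty. The distance to it is attained, since closed balls are compact. So $A$ is co-Lipschitz, and 1 follows from Proposition 11 or Proposition 16.

Assume 1. If $A_*\alpha=\mu$, pushing a coupling of $\alpha$ and $\nu$ forward by $A\times A$ does not increase its cost. Hence $W^-_{A,p}\le W^+_{A,p}$.

By Proposition 9 or Proposition 15, $A$ is a submetry. The closed set
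$$\{(x,y,x')\in X\times Y\times X: Ax'=y,\ d(x,x')=d(Ax,y)\}$$
therefore has a non-empty compact section over every $(x,y)$. A Borel subset of a product of Polish spaces with non-empty $\sigma$-compact sections admits a Borel selection (Kechris, 1995, Theorem 18.18). Let $s:X\times Y\to X$ be such a selection.

Let $\gamma$ be an optimal coupling of $A_*\nu$ and $\mu$. By the gluing lemma (Villani, 2009, Chapter 1), there are random points $U\in X$ and $V\in Y$ with $U\sim\nu$ and $(AU,V)\sim\gamma$. Let $\alpha\in P(X)$ be the law of $s(U,V)$. Then $A_*\alpha=\mu$, and
$$W_p(\alpha,\nu)\le\|d(s(U,V),U)\|_{L^p}=\|d(V,AU)\|_{L^p}=W^-_{A,p}(\mu,\nu).$$
This proves 2. ∎

**Corollary 18.** *In either setting of Theorem 17, let $\mathcal F$ be a non-empty family of matrices satisfying condition 1. Then $W^-_{\mathcal F,p}=W^+_{\mathcal F,p}$ for all $p\in[1,\infty]$. The common value is finite if both measures have finite $p$th moments, meaning bounded support when $p=\infty$.*

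*Proof.* Take the infimum over $\mathcal F$ in condition 2. Finiteness follows because non-expansive maps preserve finite moments. ∎

When $X$ and $Y$ are tori, Corollary 18 contains Theorem 4. Theorem 17 adds that simple projections are the only individual matrices for which the identity holds between tori.

### 4.2 Implications for Phylogenetic Trees

Setting (II) shows that, along a pruning, a distribution of trees has an optimal lift which is again a distribution of trees. Setting (I) gives the corresponding statement for equidistant trees.

**Corollary 19.** *Let $X=\mathcal U_N$ and $Y=\mathcal U_M$ with $N\ge M\ge3$, and let $A(X)\subseteq Y$. The conditions of Theorem 17 hold exactly when $(Ax)_{ab}=x_{\tau(a)\tau(b)}+c$ for an injection $\tau:[M]\to[N]$ and a constant $c$.*

*Proof.* The cycle matroid of $K_M$ is connected. The non-empty connected flats of the cycle matroid of $K_N$ are the edge sets of complete subgraphs, and these are modular. Isomorphisms between cycle matroids of complete graphs come from bijections of the vertices (see Oxley, 2011). So $A$ is a modular projection exactly when $(Ax)_{ab}=x_{\tau(a)\tau(b)}+c_{ab}$ for some injection $\tau$ and constants $c_{ab}$.

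Apply such a matrix to the ultrametric $-t\mathbf 1_{\tau(a)\tau(b)}$ with $t$ large. The image is an ultrametric, so $c_{ak}=c_{bk}$ for all $k\ne a,b$. Hence all the constants agree. ∎

Let $\mathcal{MT}$ be the family of simple projections mapping $\mathcal T_N$ into $\mathcal T_M$. The first open problem of Talbut et al. (2023, Section 4.2) asks for a parametrisation of $\mathcal{MT}$, which Theorem 14 provides. The second asks whether, for measures on tree spaces, minimising $W_p(\mu,A_*\nu)$ over $\mathcal{MT}$ gives the same value as minimising over all simple projections. The answer is negative.

**Proposition 20.** *Let $N\ge M\ge4$, $p\in[1,\infty]$ and $t>0$. Put $\nu=\delta_0\in P(\mathcal T_N)$ and $\mu=\delta_y\in P(\mathcal T_M)$, where $y=-t\mathbf 1_{12}$. Then $W_p(\mu,A_*\nu)=0$ for some simple projection $A$, while $W^-_{\mathcal{MT},p}(\mu,\nu)\ge t/2$.*

*Proof.* A simple projection with the single real entry $y_{ab}$ in each row $ab$ sends $0$ to $y$.

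A block map sends $0$ to the vector with coordinates $\max_{B_a}w+\max_{B_b}w$. Its three matching sums agree on every quartet, and the duality preserves this property. Two matching sums of $y$ on $\{1,2,3,4\}$ differ by $t$. By Theorem 14 and (T3), $d(A0,y)\ge t/2$ for every $A\in\mathcal{MT}$. ∎

Both infima are $1$-Lipschitz in each measure, so a gap persists for all measures sufficiently close to these in $W_p$.

One might hope that the failure of the identity for merged leaves disappears once we minimise over the whole of $\mathcal{MT}$. The next example shows that it can persist.

**Proposition 21.** *Let $X=\mathcal T_5$ and $Y=\mathcal T_4$. For every $\varepsilon>0$ there are finitely supported measures $\mu,\nu$ such that, for all $p\in[1,\infty]$,*
$$W^-_{\mathcal{MT},p}(\mu,\nu)\le\varepsilon,\qquad W^+_{\mathcal{MT},p}(\mu,\nu)\ge\tfrac16.$$

*Proof.* Let $\nu=\delta_x$ with $x=-\mathbf 1_{13}-\mathbf 1_{24}$. Let $\mu$ be uniform on the three trees $-\varepsilon\mathbf 1_{12}$, $-\varepsilon\mathbf 1_{13}$ and $-\varepsilon\mathbf 1_{14}$. Merging leaves $1$ and $2$ with zero weights sends $x$ to $0$, which gives the first inequality.

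On every quartet, one matching sum of $x$ is smaller than the other two by at least $1$. By (T3) and the four-point condition, the other two remain maximal for every $x'\in\mathcal T_5$ with $d(x,x')<1/2$.

Let $A\in\mathcal{MT}$, and write it as in Theorem 14. At most two quartets of $[5]$ meet all four blocks. Each matching sum of $Ax'$ is the maximum, over these quartets $Q$, of the corresponding sum of $x'$ plus $\sum_{i\in Q}w_i$. Each quartet has only one non-maximal matching. So some matching of $[4]$, depending only on $A$, has maximal sum in $Ax'$ for all such $x'$.

That matching is not maximal in one of the three atoms of $\mu$. Any $\alpha\in P(\mathcal T_5)$ with $A_*\alpha=\mu$ therefore puts mass at least $1/3$ at distance at least $1/2$ from $x$. Hence $W_p(\alpha,\nu)\ge W_1(\alpha,\nu)\ge1/6$. ∎

### 4.3 Higher Rank

Tori and tree spaces are the Dressians of ranks one and two. For $r\ge2$, the *Dressian* $\mathrm{Dr}(r,N)$ consists of the real vectors indexed by $r$-subsets of $[N]$, modulo $\mathbb R\mathbf 1$, such that $(x_{D\cup\{i,j\}})_{i,j\notin D}$ satisfies the four-point condition for every $(r-2)$-set $D$. By Theorem 17, deletion of elements satisfies the identity in ranks one and two. It does not do so in any higher rank.

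**Proposition 22.** *Let $3\le r<M<N$, and let $A:\mathrm{Dr}(r,N)\to\mathrm{Dr}(r,M)$ be the restriction to subsets of $[M]$. There are Dirac measures for which $W^-_{A,p}=1$ and $W^+_{A,p}\ge2$.*

*Proof.* Fix an $(r-3)$-set $E\subseteq[M]\setminus\{1,2,3,4\}$, and abbreviate $E\cup\{i,j,k\}$ to $ijk$. Let $x$ equal $-4$ at $12N$ and $34N$, and $0$ elsewhere. Let $y$ equal $-1$ on the $r$-subsets of $[M]$ containing $\{2,4\}$, and $0$ elsewhere. By (T1) and (T2), both lie in their Dressians. Also $d(Ax,y)=1$.

Suppose that $x'\in\mathrm{Dr}(r,N)$ restricts to $y$ and that $d(x,x')<2$. Consider the quartet $\{2,3,4,N\}$ for $D=E\cup\{1\}$, and the quartet $\{1,2,3,N\}$ for $D=E\cup\{4\}$. By (T3), the sums containing $x'_{12N}$ and $x'_{34N}$ are strictly the smallest in their quartets. So
$$x'_{13N}+y_{124}=x'_{14N}+y_{123},\qquad x'_{14N}+y_{234}=x'_{24N}+y_{134}.$$
Adding these gives $x'_{13N}-x'_{24N}=2$. Since $x_{13N}=x_{24N}=0$, this contradicts $d(x,x')<2$. ∎

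## 5 Computation

For finite samples of trees, the lift is explicit. Let $\mu$ and $\nu$ have $R$ and $R'$ atoms, let $p<\infty$, and fix a pruning $A$. The transport problem between $\mu$ and $A_*\nu$, with the $R'$ atoms of $\nu$ kept separate, has an optimal solution with at most $R+R'-1$ non-zero entries. Applying (6) leaf by leaf to each transported pair takes $O(N^3)$ arithmetic operations. This gives an optimal lift supported on at most $R+R'-1$ trees.

The minimisation over prunings also has a simple form. Once the retained leaves, their labels and the coupling are fixed, the objective is a convex function of the weights $w$. For $M\ge5$, prunings have $N!/(N-M)!$ possible supports. By Theorem 14, the members of $\mathcal{MT}$ have $M!\,S(N+1,M+1)$ possible supports, where $S$ denotes a Stirling number of the second kind.

For $N=6$ and $M=5$ these numbers are $720$ and $2520$. The unrestricted search of Talbut et al. ranges over $10!\,S(15,10)>10^{13}$ supports. By Proposition 20, the smaller searches compute different quantities from the unrestricted one, with the benefit that their maps are operations on leaves.

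## 6 Discussion

We have characterised the tropical matrices for which projection and embedding distances agree, both between tropical linear spaces with simple underlying matroids and between tree spaces with at least four leaves. In these settings, control of the embedding distance by any constant multiple of the projection distance already forces equality. For phylogenetic data, the theorem separates two natural ways of reducing a leaf set: deleting leaves satisfies the identity, and merging them does not.

Some questions remain. In rank at least three we have treated only deletion, and we do not know whether the ratio in Proposition 22 is bounded. We have not classified the submetries from $\mathcal T_N$ to $\mathcal T_3$. Finally, Corollary 19 identifies the submetries between spaces of ultrametrics, but it does not parametrise all simple projections that preserve ultrametrics, a variant that Talbut et al. also suggest.
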